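# Symmetric Increasing Positively Homogeneous functions: for fixed ε, randomized ε-approximation on the unit simplex takes $\Theta(n^{1/\varepsilon})$ evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sultanova proved that global optimization of Increasing Positively Homogeneous (IPH) functions on the unit simplex is NP-hard, even approximately, and concluded that the class has to be restricted further. We determine how much of this hardness survives the restriction to functions that are symmetric in their $n$ variables. For $0<\varepsilon\le1$, the number of function values that a randomized algorithm needs to find a minimizer, or a maximizer, within ratio $1+\varepsilon$ is
$$\prod_{i=2}^n\Big(1+\frac1{i\varepsilon}\Big)$$
up to absolute constant factors. For fixed $\varepsilon$ this is $\Theta(n^{1/\varepsilon})$, and deterministic algorithms need at most $O(\log^2n)$ times as many evaluations. For symmetric IPH functions computable in polynomial time, approximation with $\varepsilon=n^{-\theta}$ is NP-hard for every $\theta>0$. Under the Exponential Time Hypothesis, the exponent of $n$ in the running time must grow at least linearly in $1/\varepsilon$.

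# Chapter 1. Introduction

## 1.1 Global optimization of IPH functions

IPH functions are basic objects of monotonic analysis [14]. Sultanova [15] showed, by a reduction from the subset sum problem, that minimizing them on the unit simplex is NP-hard. She also proved hardness of $\varepsilon$-approximation, with an accuracy that depends on the subset sum data and may be exponentially small.

For general IPH functions, stronger hardness follows from known results. If $A$ is the adjacency matrix of a graph with independence number $\alpha$, the IPH function $\sqrt{x^T(I+A)x}$ has minimum $\alpha^{-1/2}$ on the simplex [11]. Hence even ratio $n^{1/2-\theta}$ is NP-hard [17].

This leaves the question on which [15] ends: which additional restrictions help? The hard functions of [15] suggest a candidate. Each is built from a symmetric separable quartic and the square of an affine function, and the subset sum weights enter only as the unequal coefficients of the variables. We therefore ask how far the hardness results extend when the variables are interchangeable.

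## 1.2 Symmetric functions

Symmetric IPH functions include power means, order statistics and monotone symmetric norms. The class is closed under sums, maxima, minima and geometric means, so its members need not be convex or concave.

Optimizing them leads to covering problems for nonincreasing probability vectors. Birgé's geometric binning [2] gives covers of size $n^{O(1/\varepsilon)}$, and perturbation constructions of the type used in [1] give packings of size $n^{\Omega(1/\varepsilon)}$ for small fixed $\varepsilon$. Chakrabarty and Swamy [4] used similar covers to optimize symmetric norms. Gupta, Moondra and Singh [7] studied sets that contain an approximate minimizer of every monotone symmetric norm over a given feasible set. They showed that $n^{O(1/\varepsilon)}$ points suffice and that $n^{\Omega(1/\log\log n)}$ can be necessary. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [6] proved that every compact convex subset of $\mathbb R^n_+$ has a constant-ratio cover of size $2^{O(n)}$. Coverings of the whole simplex by its homothets are studied in [5].

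For our problem, these techniques leave the constant in the exponent of $n$ undetermined. We find the number of evaluations itself, up to a constant factor, uniformly in $n$ and $\varepsilon\le1$ (Theorem 4.2.4). For example, ratio $2$ costs $\Theta(n)$ randomized evaluations and ratio $3/2$ costs $\Theta(n^2)$. We also obtain the exact exponent for ratio covers of the set of nonincreasing probability vectors. To our knowledge these results are new.

The proofs use two distributions on nonincreasing vectors. The first is an optimal way to search for a maximum and also an optimal way to hide a minimum, up to constant factors. The second has the opposite roles. Both are obtained by exponentially tilting record sequences, whose independence properties go back to Rényi [13]. The choice of tilt is inspired by Verdú's one-sided rate-distortion theorem for the exponential distribution [16].

## 1.3 Structure of the paper

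Chapter 2 defines the model. Chapter 3 constructs the two distributions. Chapter 4 proves the upper bound, the matching lower bound, the deterministic bound and the hardness results. Chapter 5 concludes.

# Chapter 2. Symmetric IPH functions and complexity

Throughout, $n\ge2$, inequalities between vectors are coordinatewise, and $|x|=\sum_i x_i$ for $x\in\mathbb R^n_+$. We use the following notation.

1. $\Delta=\{x\in\mathbb R^n_+:|x|=1\}$ is the closed unit simplex.
2. $\mathcal C=\{x:x_1\ge\dots\ge x_n\ge0\}$, $\ \mathcal C^+=\{x\in\mathcal C:x_n>0\}$ and $S=\mathcal C\cap\Delta$.
3. $x^*$ is the nonincreasing rearrangement of $x$, and $\hat x=x/|x|$ for $x\ne0$.
4. For $\varepsilon>0$,
$$r=1+\varepsilon,\qquad t=1+\frac1\varepsilon,\qquad B=B(n,\varepsilon)=\prod_{i=2}^n\Big(1+\frac1{i\varepsilon}\Big).$$

Note that $1/r+1/t=1$ and $B\le n^{1/\varepsilon}$. For fixed $\varepsilon$ and $n\to\infty$,
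$$B=\frac{\Gamma(n+1+1/\varepsilon)}{n!\,\Gamma(2+1/\varepsilon)}\sim\frac{n^{1/\varepsilon}}{\Gamma(2+1/\varepsilon)}.\tag{2.1}$$

**Definition 2.0.1.** A function $f:\mathbb R^n_+\to\mathbb R_+$ is a *symmetric IPH function* if

1. $x\le y$ implies $f(x)\le f(y)$;
2. $f(\lambda x)=\lambda f(x)$ for $\lambda>0$;
3. $f(x)=f(x^*)$.

Such a function is bounded on $\Delta$. It is continuous on the relative interior of each face of $\mathbb R^n_+$, since $(1-s)x\le y\le(1+s)x$ implies $(1-s)f(x)\le f(y)\le(1+s)f(x)$. In particular it is Borel measurable.

**Definition 2.0.2.** A point $x\in\Delta$ is an *$\varepsilon$-minimizer* of $f$ if $f(x)\le r\inf_\Delta f$. It is an *$\varepsilon$-maximizer* if $rf(x)\ge\sup_\Delta f$.

An algorithm evaluates $f$ at adaptively chosen points and returns one of them. By homogeneity, we may take all these points in $\Delta$.

**Definition 2.0.3.** $R_{\min}(n,\varepsilon)$ is the least $q$ for which some randomized algorithm with at most $q$ evaluations returns an $\varepsilon$-minimizer with probability at least $2/3$, for every symmetric IPH function. $D_{\min}(n,\varepsilon)$ is the corresponding number for deterministic algorithms. The numbers $R_{\max}$ and $D_{\max}$ are defined in the same way.

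# Chapter 3. Staircases and their properties

## 3.1 A measure on staircases

We call the elements of $\mathcal C$ *staircases*. Put $d_i=x_i-x_{i+1}$, where $x_{n+1}=0$. Then $|x|=\sum_i i\,d_i$.

Let $j_1<\dots<j_k$ be the indices with $d_j>0$. They form the *jump set* of $x$. With $j_0=0$, the $a$-th *step* consists of the indices $j_{a-1}<i\le j_a$. It has *length* $\ell_a=j_a-j_{a-1}$ and *height* $h_a=x_{j_a}$. Thus $h_1>\dots>h_k>0$ and $|x|=\sum_a\ell_ah_a$. We set $h_0=\infty$ and $h_{k+1}=0$.

**Definition 3.1.1.** The measure $\mu$ on $\mathcal C$ is the product, over $d_1,\dots,d_n$, of the measures $\delta_0+\mathrm{Leb}_{(0,\infty)}$.

On the staircases with a given jump set, $\mu$ is Lebesgue measure in the heights, because the change from nonzero jumps to heights has determinant one. The zero staircase has mass one.

Define $U:(0,\infty)^n\to\mathcal C^+$ and $V:\mathbb R^n\to\mathcal C$ by
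$$U(u)_i=\min_{j\le i}u_j,\qquad V(u)_i=\max\Big(0,\max_{j\ge i}u_j\Big).$$
We use the same formula for $U$ on the boundary of the orthant.

**Lemma 3.1.2.** *The image of $e^{-\sum u_i}du$ under $U$ is $e^{-|x|}d\mu$ on $\mathcal C^+$. The image of $e^{\sum u_i}du$ under $V$ is $e^{|x|}d\mu$ on $\mathcal C$. Consequently, for every $v\in\mathcal C$,*
$$\int_{x\in\mathcal C^+,\ x\ge v}e^{-|x|}\,d\mu=e^{-|v|},\qquad\int_{x\in\mathcal C,\ x\le v}e^{|x|}\,d\mu=e^{|v|}.\tag{3.1}$$

*Proof.* Discard the null set on which two coordinates of $u$ coincide or one vanishes.

We have $U(u)=x$ exactly when $u_i=x_i$ at the first index of each step and $u_i>x_i$ at all other indices. Integrating out each of the other coordinates gives a factor $\int_{x_i}^\infty e^{-s}ds=e^{-x_i}$. The density in the heights is therefore $e^{-|x|}$.

Similarly, $V(u)=x$ exactly when $u_i=x_i$ at the last index of each step and $u_i<x_i$ at all other indices, including those with $x_i=0$. Each of the other coordinates gives a factor $\int_{-\infty}^{x_i}e^sds=e^{x_i}$.

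Since $v$ is nonincreasing and nonnegative, $U(u)\ge v$ is equivalent to $u\ge v$, and $V(u)\le v$ is equivalent to $u\le v$. Integration over $u$ gives (3.1). □

## 3.2 Random staircases

Integrating over $d_1,\dots,d_n$ separately, we get
$$\int_{\mathcal C^+}e^{-|x|/t}d\mu=\frac tn\prod_{i=1}^{n-1}\Big(1+\frac ti\Big)=tB,\qquad\int_{\mathcal C}e^{-\varepsilon|x|}d\mu=\prod_{i=1}^n\Big(1+\frac1{i\varepsilon}\Big)=tB.$$
Indeed, both products equal $t(t+1)\cdots(t+n-1)/n!$.

**Definition 3.2.1.** The probability measures $P^+$ and $P^-$ are
$$dP^+=\frac{e^{-|x|/t}}{tB}\,d\mu\ \text{ on }\mathcal C^+,\qquad dP^-=\frac{e^{-\varepsilon|x|}}{tB}\,d\mu\ \text{ on }\mathcal C.$$

**Remark 3.2.2.** Put $\omega=t$ for $P^+$ and $\omega=1/\varepsilon$ for $P^-$. Under either measure the $d_i$ are independent. The probability that $d_i>0$ is
$$\pi_i=\frac{\omega}{\omega+i},$$
except that $\pi_n=1$ for $P^+$. Given $d_i>0$, the variable $i\,d_i$ is exponential with mean $\omega$. Thus a sample requires only $n$ coin tosses and at most $n$ exponential variables.

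# Chapter 4. Global optimization problem for symmetric IPH functions

## 4.1 Upper bound

**Lemma 4.1.1.** *Let $\varphi:[0,\infty)\to\mathbb R$ be continuous and piecewise linear, with $\varphi(0)\le0$, $\varphi(\lambda)\to\infty$ and $\varphi'\le b$. Then*
$$\int_{\{\varphi>0\}}e^{-\varphi(\lambda)}\,d\lambda\ge\frac1b.$$

*Proof.* The function $1-e^{-\max(\varphi,0)}$ starts at $0$ and tends to $1$. Hence
$$1=\int_{\{\varphi>0\}}\varphi'e^{-\varphi}\,d\lambda\le b\int_{\{\varphi>0\}}e^{-\varphi}\,d\lambda.\qquad\square$$

**Proposition 4.1.2.** *For every $\varepsilon>0$ and $y\in S$,*
$$P^+\{y\le r\hat x\}\ge\frac1B,\qquad P^-\{x\ne0,\ \hat x\le ry\}\ge\frac1{rB}.$$

*Proof.* For each $j$ with $y_j>0$ let $W_j=\{w\in\mathbb R^n_+:w_j=0\}$, with $(n-1)$-dimensional Lebesgue measure. Then
$$\sum_jy_j\int_{W_j}e^{-|w|}dw=1.\tag{4.1}$$

*First inequality.* By Lemma 3.1.2, $tB\,P^+$ is the image under $U$ of $e^{|U(u)|/r-|u|}du$. Substitute $u=w+\lambda y$ with $w\in W_j$ and $\lambda>0$. The Jacobian is $y_j$. The parameter $\lambda$ is the min-function $\min_{i:y_i>0}u_i/y_i$, attained at $j$, so the regions for different $j$ overlap in null sets.

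For fixed $w$ put
$$x(\lambda)=U(w+\lambda y),\qquad\varphi(\lambda)=\lambda-|x(\lambda)|/r.$$
The integrand becomes $e^{-|w|}e^{-\varphi(\lambda)}$. Since $y$ is nonincreasing, $x(\lambda+s)\ge x(\lambda)+sy$ for $s\ge0$. Therefore $x(\lambda)\ge\lambda y$ and $\varphi'\le1-1/r=1/t$. Also $\varphi(0)\le0$, and $\varphi\to\infty$ because $|x(\lambda)|\le|w|+\lambda$.

Whenever $\varphi(\lambda)>0$ we have $x\ge\lambda y\ge|x|y/r$, that is, $y\le r\hat x$. Lemma 4.1.1 and (4.1) give $tB\,P^+\{y\le r\hat x\}\ge t$.

*Second inequality.* The measure $tB\,P^-$ is the image under $V$ of $e^{-r|V(u)|+\sum u_i}du$. Restrict the integral to points $u=\lambda y-w$ with $w\in W_j$ and $\lambda>0$. Again the Jacobian is $y_j$ and the overlaps are null. Put
$$x(\lambda)=V(\lambda y-w),\qquad\varphi(\lambda)=r|x(\lambda)|-\lambda.$$
The integrand is again $e^{-|w|}e^{-\varphi(\lambda)}$. Now $x(0)=0$ and $x(\lambda+s)\le x(\lambda)+sy$. Therefore $x(\lambda)\le\lambda y$, $\varphi(0)=0$ and $\varphi'\le\varepsilon$. Moreover $\varphi\to\infty$ because $|x(\lambda)|\ge\lambda-|w|$.

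Whenever $\varphi(\lambda)>0$ we have $x\ne0$ and $x\le r|x|y$. By Lemma 4.1.1 and (4.1), the required probability is at least $1/(\varepsilon tB)=1/(rB)$. □

**Theorem 4.1.3.** *For every $\varepsilon>0$,*
$$R_{\max}(n,\varepsilon)\le\lceil2B\rceil,\qquad R_{\min}(n,\varepsilon)\le\lceil2rB\rceil.$$
*The algorithms choose all their points in advance.*

*Proof.* If $y\le r\hat x$, then $f(y)\le rf(\hat x)$. Choose a sequence of points $y\in S$ whose values increase to $\sup_Sf=\sup_\Delta f$. The events $\{f(y)\le rf(\hat x)\}$ decrease along this sequence, and each has $P^+$-probability at least $1/B$. Hence $\hat x$ is an $\varepsilon$-maximizer with probability at least $1/B$. The best of $\lceil2B\rceil$ independent samples fails with probability at most $e^{-2}<1/3$.

For minimization use $P^-$ in the same way, replacing a zero sample by any point of $S$. □

## 4.2 Lower bound

We now reverse the inequalities of Proposition 4.1.2, up to constants, after conditioning on a suitable event. Fix $\varepsilon_0>0$, put $r_0=1+\varepsilon_0$, and assume $0<\varepsilon\le\varepsilon_0$. The positive constants $A,c_1,c_2,\dots$ depend only on $\varepsilon_0$.

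We treat $P^+$ and $P^-$ together and call them the cases $+$ and $-$. In each case let $\kappa=\sum_i\pi_i$ be the expected number of steps. We have
$$\kappa\ge1/r_0,\tag{4.2}$$
since $\pi_n=1$ in case $+$ and $\pi_1=1/r$ in case $-$.

**Definition 4.2.1.** Put $\beta=1/(2r_0)$. The $a$-th step of a staircase is *loose* if
$$\ell_a(h_{a-1}-h_a)\ge\beta\ \text{ in case }+,\qquad\ell_a(h_a-h_{a+1})\ge\beta\ \text{ in case }-.$$
We denote the number of loose steps by $\nu(x)$.

In case $+$, a loose step has room to move up, which preserves any inequality $x\ge v$. In case $-$, it has room to move down, which preserves $x\le v$. This freedom prevents $|x|$ from concentrating on a short interval.

**Lemma 4.2.2.** *There are constants $A,c_1,c_2$ such that the sets*
$$T^\pm=\big\{x:\ \nu(x)\ge\kappa/30,\ \ \big||x|-\omega\kappa\big|\le A\omega\sqrt\kappa\big\},$$
*taken in $\mathcal C^+$ and $\mathcal C$ respectively, have the following properties.*

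*(a) $P^\pm(T^\pm)\ge c_1$.*

*(b) For every $v\in\mathcal C$ and every interval $I$ of length at most $r_0$,*
$$\int_{x\in T^+,\ x\ge v,\ |x|\in I}e^{-|x|}d\mu\le\frac{c_2\,e^{-|v|}}{\sqrt\kappa},\qquad\int_{x\in T^-,\ x\le v,\ |x|\in I}e^{|x|}d\mu\le\frac{c_2\,e^{|v|}}{\sqrt\kappa}.$$

*Proof.* (a) We first show that $\mathbb E\nu\ge\kappa/15$.

In case $+$ the first step is always loose. For $i\le n/2$ put $m=\lceil i/t\rceil$, so that $i+m\le n$. Consider the event that $i\,d_i\ge t$ and $d_j=0$ for $i<j<i+m$. Its probability is
$$\pi_ie^{-1}\prod_{i<j<i+m}(1+t/j)^{-1}\ge\pi_ie^{-1}e^{-(m-1)t/i}\ge\pi_ie^{-2}.$$
On this event a step begins at $i+1$ and has length at least $m$. It is loose because $md_i\ge1$. Since $\pi_1\ge\dots\ge\pi_{n-1}$,
$$\mathbb E\nu\ge1+e^{-2}\sum_{i\le n/2}\pi_i\ge1+\frac{\kappa-1}{2e^2}\ge\frac\kappa{15}.$$

In case $-$, for $1\le i\le n$ put $m=\lceil i/(2t)\rceil$. Consider the event that $i\,d_i\ge\omega$ and $d_j=0$ for $i-m<j<i$. All these $j$ exceed $i/2$, and $\omega<t$. The probability is therefore at least
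$$\pi_ie^{-1}e^{-2(m-1)\omega/i}\ge\pi_ie^{-2}.$$
On this event a step ends at $i$ and has length at least $m$. It is loose because $md_i\ge\omega/(2t)=1/(2r)\ge\beta$. Hence $\mathbb E\nu\ge e^{-2}\kappa$.

In both cases $\nu$ is at most the number of steps, which is a sum of independent indicators with mean $\kappa$. By (4.2),
$$\mathbb E\nu^2\le\kappa^2+\kappa\le(1+r_0)\kappa^2.$$
The Paley–Zygmund inequality gives
$$P^\pm\{\nu\ge\kappa/30\}\ge\frac{(\mathbb E\nu)^2}{4\,\mathbb E\nu^2}\ge\frac1{900(1+r_0)}=:2c_1.$$

By Remark 3.2.2, $|x|$ has mean $\omega\kappa$ and variance at most $2\omega^2\kappa$. Take $A=\sqrt{2/c_1}$. By Chebyshev's inequality, the second condition defining $T^\pm$ fails with probability at most $c_1$. This proves (a).

(b) We use two standard facts. A convolution of log-concave densities is log-concave. A log-concave density $g$ on $\mathbb R$ with variance $\sigma^2$ satisfies (see [3])
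$$\tfrac1{12}\le\sigma^2(\sup g)^2\le1.\tag{4.3}$$

Every $x\in T^\pm$ has at least $\kappa/60$ loose steps whose numbers $a$ have the same parity. It suffices to bound the integral over the staircases for which this holds with a given parity.

Fix the jump set and the heights of the steps of the other parity. The resulting slice of $\{x\ge v\}$, or of $\{x\le v\}$, is either empty or a box. Up to endpoints, the box is
$$\max(h_{a+1},v_{j_{a-1}+1})<h_a<h_{a-1}\quad\text{in case }+,$$
$$h_{a+1}<h_a<\min(h_{a-1},v_{j_a})\quad\text{in case }-.$$
Boxes of measure zero can be ignored. On any other box, normalize the weight $e^{\mp|x|}$ to a probability measure. The free areas $\ell_ah_a$ are then independent, and each has a density proportional to $e^{\mp s}$ on an interval.

Suppose that the box contains a staircase with at least $\kappa/60$ loose steps of the given parity. Other boxes contribute nothing. For each of these loose steps, the interval for $\ell_ah_a$ has length at least $\beta$, so its density is at most $(1-e^{-\beta})^{-1}$. By (4.3), its variance is at least $(1-e^{-\beta})^2/12$.

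Thus, on the box, $|x|$ has a log-concave density with variance at least $\kappa(1-e^{-\beta})^2/720$. By (4.3) again, the fraction of the weight of the box on which $|x|\in I$ is at most
$$\frac{\sqrt{720}\;r_0}{(1-e^{-\beta})\sqrt\kappa}.$$
Integrate over the fixed heights and sum over the jump sets. By (3.1), the total weight of all slices is $e^{\mp|v|}$. Adding the bounds for the two parities proves (b). □

**Proposition 4.2.3.** *There are probability measures $Q^+$ and $Q^-$ on $S$ such that, for every $y\in S$,*
$$Q^+\{p:y\le rp\}\le\frac{c_3}B,\qquad Q^-\{p:p\le ry\}\le\frac{c_3}B.$$

*Proof.* Let $Q^\pm$ be the distribution of $\hat x$ under $P^\pm$ conditioned on $T^\pm$. This makes sense because $0\notin T^\pm$.

Suppose that $x\in T^+$ and $y\le r\hat x$. Put $m=\lfloor|x|/r\rfloor$. Then
$$x\ge my,\qquad|x|\in[rm,r(m+1)),\qquad e^{-|x|/t}\le e^{m+1}e^{-|x|}.$$
Suppose instead that $x\in T^-$ and $\hat x\le ry$. Put $m=\lceil r|x|\rceil$. Then
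$$x\le my,\qquad|x|\in\big(\tfrac{m-1}r,\tfrac mr\big],\qquad e^{-\varepsilon|x|}\le e^{1-m}e^{|x|}.$$

In both cases, apply Lemma 4.2.2(b) with $v=my$. Each value of $m$ contributes at most $ec_2/(tB\sqrt\kappa)$ to the $P^\pm$-probability. The restriction on $|x|$ in $T^\pm$ leaves at most $2At\sqrt\kappa+2$ values of $m$. By (4.2) and $t\ge1$, the total is at most
$$\frac{ec_2}{tB}\Big(2At+\frac2{\sqrt\kappa}\Big)\le\frac{2ec_2(A+\sqrt{r_0})}B.$$
Dividing by $P^\pm(T^\pm)\ge c_1$ completes the proof. □

**Theorem 4.2.4.** *For every $\varepsilon_0>0$ there is $c>0$ such that, for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$cB\le R_{\max}(n,\varepsilon)\le\lceil2B\rceil,\qquad cB\le R_{\min}(n,\varepsilon)\le\lceil2(1+\varepsilon)B\rceil.$$
*In particular, both numbers are $\Theta(n^{1/\varepsilon})$ for every fixed $\varepsilon>0$. The lower bounds already hold for piecewise linear functions.*

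*Proof.* The upper bounds are Theorem 4.1.3. For the lower bounds we hide a perturbation of a constant function, as is usual in oracle complexity [12].

Take $\varepsilon'\in(\varepsilon,2\varepsilon_0]$ and $\rho=1+\varepsilon'$. Apply Proposition 4.2.3 with $\varepsilon'$ and $2\varepsilon_0$ in place of $\varepsilon$ and $\varepsilon_0$. For $p$ drawn from $Q^+$ and from $Q^-$ respectively, define
$$f_p(x)=\min\Big(|x|,\ \max_i\frac{x_i^*}{\rho p_i}\Big),\qquad g_p(x)=\max\Big(|x|,\ \rho\min_{i:p_i>0}\frac{x_i^*}{p_i}\Big).\tag{4.4}$$
Under $Q^+$ all $p_i$ are positive. Since $x\le y$ implies $x^*\le y^*$, both functions are symmetric IPH.

We have $f_p(p)=1/\rho<1/r$, so every $\varepsilon$-minimizer of $f_p$ has value below $1$. For $x\in\Delta$, the relation $f_p(x)\ne1$ implies $x^*\le\rho p$.

Fix the random choices of an algorithm with $q$ evaluations. Let $x^1,\dots,x^q$ be the points it evaluates when every answer is $1$. The probability over $p$ that $f_p(x^j)\ne1$ for some $j$ is at most $qc_3/B(n,\varepsilon')$. Outside this event the algorithm returns a point of value $1$ and fails. Averaging over its random choices gives
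$$\frac23\le\frac{qc_3}{B(n,\varepsilon')}.$$
Let $\varepsilon'\downarrow\varepsilon$.

For maximization, $g_p(p)=\rho>r$, and for $x\in\Delta$ the relation $g_p(x)\ne1$ implies $p\le\rho x^*$. The same argument applies. The statement for fixed $\varepsilon$ follows from (2.1). □

In [15, Definition 4.4.2], an approximation algorithm returns a number rather than a point. That version has the following cost.

**Corollary 4.2.5.** *Let $0<\varepsilon\le1$, and let $m$ denote the infimum, or the supremum, of a symmetric IPH function on $\Delta$. Computing $m'$ with $m/r\le m'\le rm$, with probability at least $2/3$, takes $\Theta(B(n,2\varepsilon+\varepsilon^2))$ evaluations. The constants are absolute.*

*Proof.* For the upper bound, find a minimizer within ratio $r^2$ and divide its value by $r$. For the supremum, find a maximizer within ratio $r^2$ and multiply its value by $r$.

For the lower bound, use (4.4) with $\rho>r^2$. No estimate is valid both for $|x|$ and for $f_p$, or both for $|x|$ and for $g_p$. The algorithm must therefore see a value other than $1$ with probability at least $1/3$. Apply the preceding argument and let $\rho\downarrow r^2$. □

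**Remark 4.2.6.** If $f$ is increasing, symmetric and positively homogeneous of degree $\eta>0$, then $f^{1/\eta}$ is a symmetric IPH function, and conversely. Thus Theorem 4.2.4 applies with $1+\varepsilon$ replaced by $(1+\varepsilon)^{1/\eta}$.

## 4.3 Deterministic algorithms

The next lemma is the familiar geometric rounding [2, 4]. We include the form that we need.

**Lemma 4.3.1.** *For $0<\delta\le1/4$ there is a set $F\subset S$ with $\log\#F=O(\delta^{-1}\log(n/\delta))$ such that every $y\in S$ has $v,v'\in F$ with*
$$v\le(1+C\delta)y,\qquad y\le(1+C\delta)v'.$$
*Here $C$ is an absolute constant.*

*Proof.* Write $y=\sum_kd_k\mathbf1_k$, where $\mathbf1_k$ has $k$ ones followed by zeros. For each $k$ choose the integer $a$ with $(1+\delta)^a\le k<(1+\delta)^{a+1}$. Put
$$k^-=\lceil(1+\delta)^a\rceil,\qquad k^+=\min\big(n,\lceil(1+\delta)^{a+1}\rceil-1\big).$$
Then $k/(1+\delta)\le k^-\le k\le k^+\le(1+\delta)k$.

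Round the entries of $\sum_kd_k\mathbf1_{k^-}$ down, and those of $\sum_kd_k\mathbf1_{k^+}$ up, to the set
$$\{0\}\cup\{(1+\delta)^a\delta/n:a=0,1,\dots\}.$$
We obtain a staircase below $y$ with sum at least $(1+\delta)^{-2}-\delta$, and a staircase above $y$ with sum at most $(1+\delta)^2+\delta$. Normalize them to get $v$ and $v'$.

A staircase is determined by its jump set and its set of heights. Before normalization, both are subsets of fixed sets of size $O(\delta^{-1}\log(n/\delta))$. This gives the count. □

**Theorem 4.3.2.** *For fixed $\varepsilon>0$, each of the following is $\Omega(n^{1/\varepsilon})$ and $O(n^{1/\varepsilon}\log^2n)$:*

1. *$D_{\min}(n,\varepsilon)$;*
2. *$D_{\max}(n,\varepsilon)$;*
3. *the least size of an $r$-ratio cover of $S$, that is, of a set $Y\subset S$ such that every $p\in S$ satisfies $p\le ry$ for some $y\in Y$.*

*Proof.* The first two lower bounds follow from Theorem 4.2.4. For the third, Proposition 4.2.3 gives $1=Q^-(S)\le c_3\,\#Y/B$.

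For the upper bounds we pass from a fractional cover to a cover in the standard way (compare [10]). Let $n$ be large, and take $F$ from Lemma 4.3.1 with $\delta=1/\ln n$. Then $\log\#F=O(\log^2n)$. Define $\varepsilon'$ by $(1+\varepsilon')(1+C\delta)=r$. We have $1/\varepsilon'=1/\varepsilon+O(1/\ln n)$, so
$$B(n,\varepsilon')\le n^{1/\varepsilon'}=O(n^{1/\varepsilon}).$$

Draw $\lceil rB(n,\varepsilon')\ln(2\#F)\rceil$ independent samples from $P^+$ with parameter $\varepsilon'$. By Proposition 4.1.2 and a union bound, with probability at least $1/2$ every $v'\in F$ satisfies $v'\le(1+\varepsilon')\hat x$ for some sample $x$. The normalized samples then form an $r$-ratio cover. Fix such a cover. Its best point is an $\varepsilon$-maximizer of any symmetric IPH function.

The same argument with $P^-$ gives a finite set containing, for every $y\in S$, a point below $ry$. Its best point is an $\varepsilon$-minimizer. □

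This theorem counts evaluations only and does not construct the point sets efficiently. Enumerating the staircases of Lemma 4.3.1, with $\delta$ a small multiple of $\varepsilon$, gives an explicit deterministic algorithm with $n^{O(1/\varepsilon)}$ evaluations for fixed $\varepsilon\le1$.

## 4.4 NP-hardness of ε-approximation

We now give the algorithm a description of the function. The Exponential Time Hypothesis (ETH) [8] states that, for some $s>0$, satisfiability of 3-CNF formulas $\Phi$ with $m$ variables cannot be decided deterministically in time $2^{sm}|\Phi|^{O(1)}$.

We use the following consequence of Justesen's construction [9]. There is a rational $\gamma>0$ such that, for every even $N$, there is an encoding
$$E:\{0,1\}^{\lfloor\gamma N\rfloor}\to\{0,1\}^N$$
whose codewords have exactly $N/2$ ones. Encoding, and decoding from at most $\gamma N$ errors, take time polynomial in $N$. To obtain the exact length and weight, pad a Justesen codeword to length $N/2$ and append its complement.

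**Theorem 4.4.1.** *There is a family of symmetric IPH functions, each specified by a 3-CNF formula $\Phi$ and two integers at most its dimension $n$, with the following properties.*

*(a) Each function can be evaluated exactly at a rational point $x$ in time polynomial in $n$, $|\Phi|$ and the length of $x$.*

*(b) For every fixed $\theta>0$, finding an $n^{-\theta}$-minimizer is NP-hard.*

*(c) Under ETH there are $c,\varepsilon_1>0$ such that, for each fixed $\varepsilon<\varepsilon_1$, no deterministic algorithm finds an $\varepsilon$-minimizer in time $O(n^{c/\varepsilon})\,|\Phi|^{O(1)}$.*

*Proof.* We combine the code with a family of perturbed staircases, as in [1]. Let $k\ge2$ be even and $L\ge1$. Put $N=kL$ and $n=k(2^L-1)$. Split $\{1,\dots,n\}$ into consecutive blocks $I_{l,j}$ of length $2^l$, in lexicographic order of $(l,j)$, where $0\le l<L$ and $1\le j\le k$.

For a message $a$ with codeword $b=E(a)$, define
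$$p^a_i=\frac{2k-j+b_{l,j}}{2^lM}\qquad(i\in I_{l,j}),$$
where $M$ makes the sum equal to $1$. All codewords have the same weight, so $M$ does not depend on $a$, and $M\le2kN$. For fixed $l$, the numerators are nonincreasing in $j$ and lie between $k$ and $2k$. Hence $p^a\in S$.

Let $\Phi$ have $m\le\gamma N$ variables. Regard messages as assignments, ignoring surplus bits. Put $\rho=1+\gamma/(8k)$ and
$$f(x)=\min\Big(|x|,\ \min_{a\text{ satisfies }\Phi}\ \max_i\frac{x_i^*}{\rho p^a_i}\Big).$$
This function is symmetric IPH. Its minimum on $\Delta$ is $1$ if $\Phi$ is unsatisfiable and at most $1/\rho$ otherwise. So, for $\varepsilon\le\gamma/(16k)$, the value at an $\varepsilon$-minimizer decides satisfiability.

(a) We may assume $x\in\Delta$. If the term belonging to $a$ is below $1$, then $x^*\le\rho p^a$. Both vectors have sum $1$, so $\|x^*-p^a\|_1\le2(\rho-1)$.

Round each number
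$$M\sum_{i\in I_{l,j}}x_i^*-(2k-j)$$
to the nearest element of $\{0,1\}$. A bit can differ from $E(a)_{l,j}$ only if the number differs from it by at least $1/2$. The number of wrong bits is therefore at most
$$2M\|x^*-p^a\|_1\le8kN(\rho-1)=\gamma N,$$
and the decoder returns $a$. To evaluate $f(x)$, it suffices to decode, test whether the result satisfies $\Phi$, and if so compare its single term with $1$.

(b) Let $k$ be the least even integer at least $m/\gamma$. Let $L$ be least such that $n^{-\theta}\le\gamma/(16k)$. Then $n$ is polynomial in $m$, and we have a polynomial reduction from 3-SAT.

(c) Let $\varepsilon\le\gamma/32$, and let $k$ be the largest even integer at most $\gamma/(16\varepsilon)$. Then $k\ge\gamma/(32\varepsilon)$. With $L=\lceil m/(\gamma k)\rceil$,
$$n\le2k\cdot2^{32\varepsilon m/\gamma^2}.$$
An algorithm with the stated running time, followed by one evaluation of $f$, would decide satisfiability in time $O_\varepsilon(2^{C'(c+\varepsilon)m})|\Phi|^{O(1)}$, where $C'$ is absolute. For small enough $c$ and $\varepsilon_1$ this contradicts ETH. □

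# Chapter 5. Conclusion

Symmetry is a restriction of the kind asked for in [15], and we have determined its effect. NP-hardness of minimization persists at every inverse polynomial accuracy. It cannot extend to fixed accuracy for functions computable in polynomial time unless P = NP. For $\varepsilon\le1$, the randomized cost in evaluations is $\prod_{i=2}^n(1+1/(i\varepsilon))$ up to absolute constants. Independent sampling attains this cost, so no adaptive method based on function values can gain more than a constant factor in the worst case.

Two gaps remain. We do not know whether deterministic algorithms need any of the additional factor $\log^2n$. The exact exponent $1/\varepsilon$ is proved for evaluations; when the algorithm sees a description of the function, our ETH bound matches it only up to a constant multiple.
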